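\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\Fq}{\mathbb{F}_{q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Span}{{\rm Span}}

\begin{document}

\title[Asymptotic limits of spectral bounds]{Asymptotic Limits of BCH-, HT- and Roos-like Generalized Spectral Bounds for Quasi-Twisted Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

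\begin{abstract}
Luo et al.\ \cite{LELO} and \"Ozkaya \cite{Oz} combined $s$ defining set bounds into a spectral bound on the minimum distance of quasi-cyclic and quasi-twisted codes. We ask how large this bound can be for a code of index $\ell$, co-index $m$ and prescribed rate over a fixed field, when its terms are BCH bounds, Hartmann-Tzeng (HT) bounds, or Roos bounds built on a consecutive set. We prove that it is $O(m\ell^2/\log m)$, uniformly in $s$. To certify an asymptotically good family, it needs an index at least of order $\log m$, which suffices for primitive co-indices, and at least a positive power of the degree of the splitting field. For fixed index and BCH or HT terms, we determine the exact leading constant, extending Berlekamp's asymptotic formula for BCH codes. For every $s$, this constant strictly increases from $s$ to $s+1$ terms once the index is large. The main tool is a rate bound for subspace subcodes of Reed-Solomon codes that holds for all subspaces and is asymptotically attained by subfields at primitive lengths.
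\end{abstract}

\maketitle
\pagestyle{plain}

\section{Introduction}\label{intro}

The minimum distance of a cyclic code is usually estimated from its zeros, through the BCH bound, the Hartmann-Tzeng (HT) bound \cite{HT} or the Roos bound \cite{R2}. All three hold for constacyclic codes \cite{RZ}. Semenov and Trifonov \cite{ST} carried the BCH bound to quasi-cyclic codes by replacing zeros with eigenvalues. Zeh and Ling \cite{LZ} did the same for the HT bound, and Ezerman et al.\ \cite{ELLOT} treated quasi-twisted (QT) codes and arbitrary defining set bounds. For a nonzero code of length $m\ell$ and index $\ell$, none of these spectral bounds exceeds $\max\{m,\ell\}$. The generalized spectral bound of Luo et al.\ \cite{LELO} and \"Ozkaya \cite{Oz} passes this barrier by using $s$ defining set bounds at once.

It is natural to ask where the new barrier lies. How large can the generalized bound be at a given rate, and can it prove that a family of codes is asymptotically good? The simulations in \cite{Oz} give the same counts for $s=3$ and $s=4$, so one may also ask whether further terms ever matter. The existing comparisons, including the recent one in \cite{AHS} for other bounds, do not address these questions.

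For BCH codes the answer is classical. Long BCH codes are bad \cite{LW}, and Berlekamp \cite{Be} showed that primitive binary BCH codes of length $m$ and rate $R$ have distance asymptotic to $2m\ln(1/R)/\log_2m$. The QT problem does not reduce to this one. A set of eigenvalues with a common eigenvector need not be closed under conjugation, and its cost in dimension depends on the eigenvector. This leads to the subspace subcodes of Hattori, McEliece and Solomon \cite{HMS} (see also \cite{J2,CL}), who gave a dimension formula and found subspaces that perform better than subfields. We know of no earlier extension of Berlekamp's estimate to arbitrary subspaces.

In this paper, the terms of the spectral bound are BCH bounds, HT bounds, or Roos bounds built on a consecutive set. Fix $q$ and $0<R<1$. Let $\Delta_s(m,\ell,R)$ be the largest value of the $s$-term bound over $\lambda$-QT codes of rate at least $R$, and let $k$ be the degree of the splitting field of $x^m-\lambda$. Theorem \ref{main} gives constants $c,K>0$ such that
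\[
c\min\Big\{1,\frac{\ell}{k}\Big\}\le\frac{\Delta_s(m,\ell,R)}{m\ell}\le K\min\Big\{\frac{\ell}{\log_q m},\ k^{-c/\ln(2\ell)}\Big\}
\]
for all $m\ge2$ coprime to $q$, all $\ell$ and all $s\ge2$. This determines the order of $\Delta_s$ whenever $k=O(\log m)$. It also shows that, for almost all primes $m$, certifying good codes requires an index as large as a power of $m$. For fixed $\ell$ and BCH or HT terms, Theorem \ref{exact} finds the exact upper limit of $\Delta_s\log_q m/m$. Theorem \ref{strict} shows that no fixed number of terms attains the best constant for all indices. Behind these results is Theorem \ref{subspace}, which implies that the advantage of subspaces over subfields found in \cite{HMS} vanishes in the limit. Terms given by exact distances of constacyclic codes are not covered, for the reason explained in Remark \ref{limits}.

The paper is arranged as follows. Section \ref{basics} sets the notation. Section \ref{sub sect} bounds the rate of subspace subcodes, and Section \ref{main sect} applies this to the spectral bound. Section \ref{ex sect} contains examples and a comparison with the Jensen bound.

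\section{Background}\label{basics}

We follow the notation of \cite{ELLOT,Oz}. The field $\Fq$ and an element $\lambda\in\Fq^*$ of order $r$ are fixed. The integer $m\ge2$ is coprime to $q$, and the zero code has minimum distance $\infty$.

\subsection{Constacyclic codes and defining set bounds}\hfill

Let $\alpha$ be a primitive $rm$-th root of unity with $\alpha^m=\lambda$, and put $\xi=\alpha^r$. The roots of $x^m-\lambda$ form the set $\Omega=\{\alpha\xi^u:u\in\Z_m\}$. We write
\[
\F=\Fq(\alpha),\qquad k=[\F:\Fq],\qquad L=\lceil\log_qm\rceil,
\]
so that $L\le k\le m$. We call $m$ \emph{primitive} if $m=(q^k-1)/r$. In that case $L=k$.

A set $\{\alpha\xi^{e+zn}:0\le z<h\}$ with $\gcd(n,m)=1$ and $1\le h\le m$ is \emph{consecutive}. We call $(P,d_P)$ a \emph{classical bound} if it is $(\Omega,\infty)$ or has one of the following forms.
\begin{itemize}
\item BCH: $P$ is consecutive and $d_P=|P|+1$.
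\item HT: $P=\{\alpha\xi^{e+zn_1+yn_2}:0\le z<A,\ 0\le y<B\}$ and $d_P=A+B$, where $A,B\ge1$, $\gcd(n_1,m)=1$ and $\gcd(n_2,m)\le A$.
\item Roos: $P=\alpha^{-1}\{\beta\beta':\beta\in M,\ \beta'\in N\}$ and $d_P=|M|+|N|$, where $N$ is consecutive and $M\ne\emptyset$ lies in a consecutive set $M'$ with $|M'|<|M|+|N|$.
\end{itemize}
The $\lambda$-constacyclic code $D_P\subseteq\F^m$ with zero set $P$ then satisfies $d(D_P)\ge d_P$ \cite{RZ}. In particular, $d_P\le m$ unless $P=\Omega$.

\subsection{The generalized spectral bound}\hfill

A $\lambda$-QT code $C$ of index $\ell$ and co-index $m$ is a submodule of $(\Fq[x]/\langle x^m-\lambda\rangle)^\ell$. We do not require $\ell$ to be minimal. A codeword $\bc(x)$ is also viewed as an $m\times\ell$ array whose rows are its coefficient vectors. For $\beta\in\Omega$, let
\[
\mathcal V_\beta=\{\bv\in\F^\ell:\bv\cdot\bc(\beta)=0\text{ for all }\bc\in C\}.
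\]
This is the null space of the polynomial generator matrix evaluated at $\beta$, and $\beta$ is an \emph{eigenvalue} if $\mathcal V_\beta\ne0$. For a nonempty set $P$ of eigenvalues, put $\mathcal V_P=\bigcap_{\beta\in P}\mathcal V_\beta$. Its \emph{eigencode} is $\mathbb C_P=\mathcal V_P^\perp\cap\Fq^\ell$.

\begin{thm}[\cite{LELO,Oz}]
Let $(P_1,d_{P_1}),\dots,(P_s,d_{P_s})$ be defining set bounds on sets of eigenvalues of $C$, with $d_{P_1}\ge\dots\ge d_{P_s}$. Put $E_0=\Fq^\ell$ and $E_i=E_{i-1}\cap\mathbb C_{P_i}$. Then
\begin{equation}\label{spec}
d(C)\ge\min\{d_{P_1}d(E_0),\ \dots,\ d_{P_s}d(E_{s-1}),\ d(E_s)\}.
\end{equation}
\end{thm}

\begin{defn}
For $0<R<1$, let $\Delta_s(m,\ell,R)$ be the largest value of the right side of \eqref{spec}, over all $\lambda$-QT codes with $\dim C\ge Rm\ell$ and all lists of at most $s$ classical bounds. Define $\Delta^{HT}_s(m,\ell,R)$ in the same way, using only BCH bounds, HT bounds and $(\Omega,\infty)$.
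\end{defn}

\subsection{Subspace subcodes}\hfill

Let $\K$ be an algebraic closure of $\F$, and let $\sigma$ be the $q$-th power map, applied to vectors coordinatewise. For $P\subseteq\Omega$ and an $\Fq$-subspace $U\subset\K$ of finite dimension $a\ge1$, set
\[
S(P,U)=\Big\{\mathbf y\in U^m:\sum_{i=0}^{m-1}y_i\beta^i=0\text{ for all }\beta\in P\Big\},\qquad
\rho(P,U)=\frac{\dim_{\Fq}S(P,U)}{am}.
\]
If $P$ is consecutive and $U\subseteq\F$, this is a subspace subcode of a Reed-Solomon code.

Let the entries of $\bv\in\K^a$ be a basis of $U$, and put $\bv_j=\sigma^{-j}\bv$ for $j\in\Z$. Any $a$ consecutive vectors $\bv_j$ form a basis of $\K^a$, because their Moore determinant is nonzero. Define
\[
W_\beta=\Span_\K\{\bv_j:\beta^{q^j}\in P\},\qquad\text{so that}\quad W_{\beta^q}=\sigma W_\beta.
\]
The next lemma is a form of the dimension formula of \cite{HMS}.

\begin{lem}\label{dim}
If $\beta$ is uniform on $\Omega$, then $\rho(P,U)=1-\Ex\dim W_\beta/a$.
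\end{lem}

\begin{proof}
Use $\bv$ to identify $U^m$ with the $m\times a$ arrays $\bc$ over $\Fq$. By the Chinese Remainder Theorem, the values $\bc(\beta)\in\Fq(\beta)^a$ can be chosen freely for one $\beta$ in each conjugacy class. The equations $\bv\cdot\bc(\beta^{q^j})=0$ belonging to that class say that $\bc(\beta)\perp W_\beta$. If the class has $e$ elements, then $W_\beta$ is $\sigma^e$-stable and so has a basis over $\Fq(\beta)$. The class therefore contributes $e(a-\dim W_\beta)$ to the dimension.
\end{proof}

\section{The rate of subspace subcodes}\label{sub sect}

\subsection{A common shape for the classical bounds}\hfill

Each unit $n$ of $\Z_m$ gives a coordinate $u\mapsto\alpha\xi^{nu}$ on $\Omega$. In it, $\sigma$ acts as $F(u)=qu+u_0$ for some integer $u_0$. A \emph{comb} of \emph{width} $g$ and \emph{height} $h$ is a subset of $\Omega$ which, in one such coordinate, equals
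\[
\{u_i+gy:1\le i\le g,\ 0\le y<h\}.
\]
Here $g\mid m$, $1\le h\le m/g$, and $u_1,\dots,u_g$ are distinct modulo $g$. The combs of width $1$ are the consecutive sets. A comb contains combs of the same width and every smaller height.

\begin{lem}\label{comb}
Let $(P,d_P)$ be a classical bound with $P\ne\Omega$, and let $h\ge1$ be an integer.
\begin{enumerate}[i.]
\item If it is a BCH or HT bound and $h\le d_P-3\sqrt m$, then $P$ contains a comb of height $h$.
\item If $0<\eta\le1/2$ and $h\le\eta d_P-3\sqrt m$, then $P$ contains all but at most $4\eta h$ elements of a comb of height $h$.
\end{enumerate}
\end{lem}

\begin{proof}
i. Only the HT case needs proof. Put $g=\gcd(n_2,m)$ and write $n_2\equiv gn \pmod m$ with $n$ a unit. Since $g\le A$ and $P\ne\Omega$, we have $B<m/g$, and the elements with $z<g$ form a comb of height $B$. Those with $y=0$ form a comb of height $A$. We may therefore assume $A,B>\sqrt m$.

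By the pigeonhole principle, $p_1n_1\equiv p_2n_2\pmod m$ for some $(p_1,p_2)\ne(0,0)$ with $|p_1|,|p_2|\le\sqrt m$. We have $p_2\ne0$ because $n_1$ is a unit, and $p_1\ne0$ because $|p_2|<m/g$. After reversing a progression if necessary, both are positive. Put
\[
\phi(z,y)=zn_1+yn_2\in\Z_m,\qquad \Lambda(z,y)=\frac{p_2z+p_1y}{\gcd(p_1,p_2)}.
\]
Let $(z,y)$ range over the real rectangle $[0,A-1-p_1]\times[0,B-1-p_2]$. The segment from $(z+p_1,y)$ to $(z,y+p_2)$ stays in the box $[0,A-1]\times[0,B-1]$. The form $\Lambda$ is constant on this segment, and its value sweeps an interval $J$ containing at least $A+B-1-p_1-p_2\ge d_P-3\sqrt m$ integers. Hence every lattice point with $\Lambda\in J$ can be moved into the box by an integer multiple of $(p_1,-p_2)$. This move does not change $\phi$.

Choose a basis $e_1,e_2$ of $\Z^2$ with $\Lambda(e_1)=1$ and $\Lambda(e_2)=0$. Since $\phi$ is onto, $\gcd(\phi(e_1),\phi(e_2),m)=1$. So $n'=\phi(e_1+te_2)$ is a unit for some integer $t$. Then $P$ contains the consecutive set $\{\alpha\xi^{e+in'}:i\in J\cap\Z\}$.

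ii. By part i, we need only treat the Roos bound. The set $P$ contains translates of $N$ and of $M$. If $|N|\ge\eta d_P$, we use $N$. Otherwise $|M'|\ge d_P/2$ and $|M'\setminus M|<\eta d_P\le2\eta|M'|$. Now $M'$ contains at least $|M'|/(2h)$ disjoint consecutive sets of size $h$. One of them has at most $4\eta h$ elements outside $M$.
\end{proof}

\subsection{A bound in terms of the length}\hfill

The map $x(u)=\frac1m\big(u+\frac{u_0}{q-1}\big)$ sends $\Z_m$ onto $m$ equally spaced points of $\mathbb R/\Z$, and $x(F(u))=qx(u)$. Thus conjugation becomes multiplication by $q$ on the circle. Arcs are taken half-open, and $\mu$ denotes Lebesgue measure.

The next lemma limits how often an orbit returns to a short arc. The role of periodic points in it is familiar from the theory of escape rates \cite{BY,KL}.

\begin{lem}\label{return}
Let $I$ and $I'$ be arcs of length $\eps$.
\begin{enumerate}[i.]
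\item For $i\ge1$, we have $\mu\{x\in I:q^ix\in I'\}\le\eps(q^{-i}+\eps)$.
\item Let $b\ge1$ and $b\eps\to0$. Uniformly in $I$ and $p\ge1$,
\[
\mu\{x\in I:q^ix\in I\text{ for some }p\le i\le b\}\le\eps(q^{-p}+o(1)).
\]
\end{enumerate}
\end{lem}

\begin{proof}
Multiplication by $q^i$ wraps $I$ around the circle at most $\lceil q^i\eps\rceil$ times, which proves i.

In ii, the exponents with $q^i>\eps^{-1/3}$ contribute at most $\eps(2\eps^{1/3}+b\eps)$ by i. For the others, lift $I$ to a real interval. Suppose that $x$ and $q^ix-n$ lie in $I$, with $n\in\Z$. Then $z=n/(q^i-1)$ satisfies $|x-z|\le\eps$ and $q^ix-n=z+q^i(x-z)$. Two distinct fractions of this kind differ by more than $\eps^{2/3}>3\eps$, so the same $z$ occurs for all $x$ and $i$. If $i\ge p$, then $z+q^p(x-z)$ lies between $x$ and $z+q^i(x-z)$, and hence in $I$. This confines $x$ to an interval of length $q^{-p}\eps$.
\end{proof}

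We now convert visits to arcs into rank. The function $\pi$ below is the juggling pattern of a sequence of vectors, as used for positroids in \cite{KLS}.

\begin{lem}\label{window}
Let $(w_j)_{j\in\Z}$ be vectors in a space of dimension $f$, such that any $a$ consecutive ones span it. Let $I_0,\dots,I_{b-1}$ be arcs satisfying one of the following.
\begin{enumerate}[(a)]
\item They are all equal and have length $\eps$.
\item Each has length at least $2\eps$, and at least $3\eps$ if $q=2$.
\end{enumerate}
For $x$ distributed by $\mu$, put $J=\{0\le j<b:q^jx\in I_j\}$. If $a/b\to0$ and $b\eps\to0$, then, uniformly in the other data,
\[
\Ex\dim\Span\{w_j:j\in J\}\ge(1-o(1))(1-q^{-a})\frac{\eps b}{a}f.
\]
\end{lem}

\begin{proof}
Let $\pi(j)$ be the least $p\ge0$ with $w_j\in\Span\{w_{j+1},\dots,w_{j+p}\}$. Then $\pi(j)\le a$. For each $n$, the vectors $w_j$ with $j\le n<j+\pi(j)$ form a basis. Summing over $a-1\le n<b$ gives
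\begin{equation}\label{juggle}
\sum_{0\le j<b}\pi(j)\ge(b-a+1)f.
\end{equation}

\emph{Case (a).} Call $j\in J$ good if $\pi(j)\ge1$ and $J$ has no element $j'\ge j+\pi(j)$. For good $j$, the vector $w_j$ is outside the span of the $w_{j'}$ with $j'\in J$ and $j'>j$. So the good indices give independent vectors. By Lemma \ref{return}.ii, an index with $\pi(j)\ge1$ is good with probability at least $(1-o(1))\eps(1-q^{-\pi(j)})$. By concavity, $1-q^{-\pi(j)}\ge(1-q^{-a})\pi(j)/a$. Now apply \eqref{juggle}.

\emph{Case (b).} Shrink the arcs to length $\eps'=2\eps$ if $q\ge3$, and to length $\eps'=3\eps$ if $q=2$. By \eqref{juggle}, at least $(b-a+1)f/a$ indices $0\le j<b$ have $w_j\ne0$. Let $Z$ be the set of these indices if $q\ge3$, and its larger parity class if $q=2$. The expected dimension is at least $\Pr[J\cap Z\ne\emptyset]$. By Lemma \ref{return}.i, a given $j\in Z$ is the largest element of $J\cap Z$ with probability at least $\eps'(1-\sum_iq^{-i}-b\eps')$. Here $i$ runs over the positive integers if $q\ge3$, and over the positive even integers if $q=2$. This probability is at least $(1-o(1))\eps$ for $q\ge3$ and $(2-o(1))\eps$ for $q=2$. In both cases the sum over $Z$ is at least $(1-o(1))\eps bf/a$.
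\end{proof}

\begin{thm}\label{subspace}
For integers $a\ge1$ and $1\le h\le m$, put $\eps=h/m$ and
\[
\psi=\big(1-(1-q^{-a})\eps\big)^{\lfloor L/a\rfloor}.
\]
The following hold as $m\to\infty$, with error terms depending only on $q$ and $m$.
\begin{enumerate}[i.]
\item If $P$ contains all but at most $\nu$ elements of a comb of height $h$, then every $U$ of dimension $a$ satisfies
\[
\rho(P,U)\le\psi+\frac{L\nu}{am}+o(1).
\]
\item If $m$ is primitive and $a\mid k$, then some consecutive set $P$ of size $h$ satisfies $\rho(P,\F_{q^a})=\psi+o(1)$.
\end{enumerate}
\end{thm}

\begin{proof}
Put $\gamma=\lceil L^{1/4}\rceil$. Call $a$ \emph{large} if $a\ge L^{1/3}$, and \emph{small} otherwise. For small $a$, the height $\lfloor mL^{-3/5}\rfloor$ already gives $\psi=o(1)$. For greater heights, i follows by passing to a smaller comb, and ii follows from i. So for small $a$ we assume $\eps\le L^{-3/5}$. Then
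\begin{equation}\label{psi}
\psi=\exp\big(-(1+o(1))(1-q^{-a})\eps L/a\big).
\end{equation}
Any two expressions of this form differ by $o(1)$, since $e^{-(1+o(1))y}-e^{-y}\to0$ uniformly in $y\ge0$.

i. We may assume $\eps\ge L^{-2}$, since otherwise $\psi=1-o(1)$. The width $g$ of the comb is then at most $L^2$. Let $W'_\beta$ be the span of those $\bv_j$, $0\le j<L$, for which $\beta^{q^j}$ lies in the comb. We have $\Ex\dim W'_\beta\le\Ex\dim W_\beta+L\nu/m$. By Lemma \ref{dim}, it suffices to show that $W'_\beta$ has expected codimension at most $a(\psi+o(1))$.

Condition on the coordinate $u$ of $\beta$ modulo $g$. This fixes every $F^j(u)$ modulo $g$, and $x=x(u)$ is uniform on $m/g$ equally spaced points. The element $\beta^{q^j}$ lies in the comb exactly when $q^jx\in I_j$, for certain arcs $I_j$ of length $g\eps$. These arcs coincide if $g=1$. If $q=2$, then $g$ is odd. So one of the conditions of Lemma \ref{window} holds.

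For any $b$ arcs, the set $\{0\le j<b:q^jx\in I_j\}$ is constant on each part of a partition of the circle into at most $2q^b$ arcs. Hence its laws under $\mu$ and under the uniform distribution on $N$ equally spaced points have total variation distance at most
\begin{equation}\label{tv}
2q^b/N.
\end{equation}
We will only use indices $j<L-\gamma$. By \eqref{tv}, we may take $x$ to be distributed by $\mu$, at a cost of $2q^{1-\gamma}L^2=o(1)$.

Let $b=a-\gamma$ for large $a$, and $b=\lceil L^{1/2}\rceil$ for small $a$. Put $n=\lfloor L/(b+\gamma)\rfloor$. We keep only the indices in the $n$ windows $[j_0,j_0+b)$, where $j_0=i(b+\gamma)$ and $0\le i<n$. The point $q^{j_0+b+\gamma}x$ determines the visits in all later windows. Given that point, $q^{j_0}x$ is uniform on $q^{b+\gamma}$ equally spaced points. By \eqref{tv} again, we may treat the windows as independent, each with a starting point distributed by $\mu$, at a cost of $2nq^{-\gamma}=o(1)$. Let $f_i$ be the codimension of the span collected in the first $i$ windows.

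Suppose that $a$ is large, so that $n=\lfloor L/a\rfloor$. A window holds $a-\gamma$ independent vectors. At least $f_i-\gamma$ of them are independent modulo the span collected so far, and each is selected with probability at least $\eps$. Therefore $\Ex f_{i+1}-\gamma\le(1-\eps)(\Ex f_i-\gamma)$, and
\[
\Ex f_n\le a(1-\eps)^n+\gamma\le a(\psi+o(1)).
\]

Suppose that $a$ is small. Then $a/b\to0$, $b\eps\to0$ and $nb=(1-o(1))L$. Lemma \ref{window}, applied modulo the span collected so far, gives
\[
\Ex f_{i+1}\le\big(1-(1-o(1))(1-q^{-a})\eps b/a\big)\Ex f_i.
\]
Iterating and using \eqref{psi} proves i.

ii. Put $Q=q^a$ and $t=L/a$, and take $P=\{u:x(u)\in[0,\eps)\}$. For $U=\F_Q$ the sequence $\bv_j$ has period $a$. So $\dim W_\beta$ counts the classes modulo $a$ that contain some $j$ with $\beta^{q^j}\in P$. Since $\beta^{q^L}=\beta$, Lemma \ref{dim} gives
\[
\rho(P,\F_Q)=\Pr[\text{none of }A_0,\dots,A_{t-1}],\qquad A_i=\{Q^ix\in[0,\eps)\}.
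\]
By i, only a lower bound is needed. For large $a$, all indices satisfy $ia<L-\gamma$. For small $a$, the events with $ia\ge L-\gamma$ have total probability at most $\gamma\eps=o(1)$. By \eqref{tv}, it is thus enough to bound the probability under $\mu$.

The events $A_i$ are decreasing in the independent base-$Q$ digits of $x$. By Harris's inequality \cite{Ha}, increasing events in a product measure are positively correlated. For large $a$, this gives the lower bound $(1-\eps)^t\ge\psi-t/Q=\psi-o(1)$. For small $a$, note that $\mu(A_i\cap A_{i-1})\ge\eps/Q$. So a union of $b=\lceil L^{1/2}\rceil$ consecutive events has measure at most $\eps+(b-1)(1-1/Q)\eps$. Harris's inequality for the complements of these unions gives the lower bound
\[
\big(1-(1+o(1))b(1-1/Q)\eps\big)^{\lceil t/b\rceil}.
\]
Since $b/t\to0$ and $b\eps\to0$, this is $\psi+o(1)$ by \eqref{psi}.
\end{proof}

\subsection{A bound in terms of the splitting field}\hfill

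Theorem \ref{subspace} uses only $L$ conjugates of each element. The following inequality lets us use all of them. Its proof borrows the choice of a maximal destabilizing subspace from Harder-Narasimhan theory \cite{HN}.

\begin{lem}\label{stable}
Let $P\subseteq\Omega$ be arbitrary, let $\dim U=a$, and let $\beta_1,\dots,\beta_t$ be independent and uniform on $\Omega$. Then
\[
\Pr\big[\beta_1^{q^j},\dots,\beta_t^{q^j}\in P\text{ for some }j\big]\le a\,(1-\rho(P,U))^t.
\]
\end{lem}

\begin{proof}
Fix $\theta>1-\rho(P,U)$. For subspaces $Y\subseteq\K^a$, put
\[
\Theta(Y)=\Ex\dim(W_\beta\cap Y)-\theta\dim Y.
\]
This function takes finitely many values and satisfies $\Theta(Y+Y')+\Theta(Y\cap Y')\ge\Theta(Y)+\Theta(Y')$. So it has a unique largest maximizer $Y_0$. Since $\Theta(\sigma Y)=\Theta(Y)$, the space $Y_0$ is $\sigma$-stable. By Lemma \ref{dim}, $\Theta(\K^a)<0=\Theta(0)$, so $Y_0\ne\K^a$. The conjugates of any $\bv_j$ span $\K^a$, and therefore no $\bv_j$ lies in $Y_0$.

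For $Y\supseteq Y_0$, the modular law and $\Theta(Y)\le\Theta(Y_0)$ give
\[
\Ex\dim\frac{(W_\beta+Y_0)\cap Y}{Y_0}=\Ex\dim(W_\beta\cap Y)-\Ex\dim(W_\beta\cap Y_0)\le\theta\dim(Y/Y_0).
\]
By induction, $\bigcap_{i\le t}(W_{\beta_i}+Y_0)/Y_0$ has expected dimension at most $a\theta^t$. On the event in the statement, this space contains the nonzero image of some $\bv_j$. Let $\theta$ decrease to $1-\rho(P,U)$.
\end{proof}

\begin{prop}\label{level}
For $0<R<1$, there are $c,K>0$, depending only on $q$ and $R$, with the following property. If $(P,d_P)$ is a classical bound, $\dim U=a$ and $\rho(P,U)\ge R$, then
\[
d_P\le Km\min\{a/L,\ k^{-c/\ln(2a)}\}.
\]
\end{prop}

\begin{proof}
We have $P\ne\Omega$, so $d_P\le m$, and we may assume that $m$ is large.

\emph{The first estimate.} We may assume $a\le L$. Choose $\tau\ge1$ with $e^{-\tau/4}\le R/3$, and put $\eta=R/(24\tau)$ and $h=\lceil\tau am/L\rceil$. If $h\le\eta d_P-3\sqrt m$, then Lemma \ref{comb}.ii and Theorem \ref{subspace}.i give
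\[
\rho(P,U)\le e^{-\tau/4}+8\eta\tau+o(1)<R.
\]
Hence $d_P\le(h+3\sqrt m)/\eta=O(am/L)$.

\emph{The second estimate.} Now choose $0<\eta\le1/8$ such that $\omega=(1+\eta)/(1-4\eta)^2$ satisfies $\omega(1-R)<1$. Put $h=\lfloor\eta d_P-3\sqrt m\rfloor$ and $\eps=h/m\le\eta$. Since $\sqrt m\le mk^{-1/2}$, it suffices to bound $\eps$ when $h\ge1$. Lemma \ref{comb}.ii gives a comb $T$ of some width $g$ and density $\delta=g\eps$, such that $P\cap T$ has density $\delta_1\ge(1-4\eta)\delta\ge\eps^2$.

Let $k_0$ be the order of $q$ modulo $m$. The kernel of $\Z_{rm}^*\to\Z_m^*$ has at most $r$ elements, so $k_0\ge k/r$. We claim that, for uniform $u\in\Z_m$,
\begin{equation}\label{pair}
\Pr[u\in T,\ F^j(u)\in T]\le(1+\eta)\delta^2
\end{equation}
unless $j$ lies in one of at most $\eps^{-21}$ classes modulo $k_0$.

Put $\widehat T(y)=\frac1m\sum_{u\in T}e^{-2\pi\mathrm{i}yu/m}$, and let $|y|_*$ be the distance from $y$ to the nearest multiple of $m/g$. If $y\ne0$ and $|y|_*=0$, then $\widehat T(y)=0$, because $T$ meets all classes modulo $g$ equally often. If $|y|_*>0$, summing geometric series gives $|\widehat T(y)|\le1/(2|y|_*)$. Let
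\[
H=\lceil2g\eta^{-2}\delta^{-4}\rceil,\qquad\Gamma=\{y\in\Z_m:1\le|y|_*\le H\}.
\]
Then $|\Gamma|\le2gH$, and the sum of $|\widehat T(y)|^2$ over nonzero $y\notin\Gamma$ is at most $g/(2H)$. The left side of \eqref{pair} is at most $\sum_y|\widehat T(y)\widehat T(q^jy)|$. If $q^j\Gamma\cap\Gamma=\emptyset$, the Cauchy-Schwarz inequality and Parseval's identity bound this sum by $\delta^2+\sqrt{2g/H}\le(1+\eta)\delta^2$.

Each $y\in\Gamma$ has $\gcd(y,m)\le\gcd(gy,m)\le gH$. For $y,y'\in\Gamma$, the congruence $q^jy\equiv y'\pmod m$ therefore holds for at most $gH$ classes $j$. Since $gH\le3\eta^{-2}\eps^{-4}$ and $\eps\le\eta\le1/8$, there are at most $4(gH)^3\le\eps^{-21}$ exceptional classes. This proves the claim.

With $\beta_1,\dots,\beta_t$ as in Lemma \ref{stable}, let $X$ count the $j\in[0,k_0)$ for which all $\beta_i^{q^j}$ lie in $P\cap T$. Then $\Ex X=k_0\delta_1^t$, and \eqref{pair} gives $\Ex X^2\le\eps^{-21}\Ex X+\omega^t(\Ex X)^2$. By Lemma \ref{stable} and the second moment inequality,
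\[
\frac{(1-R)^{-t}}{a}\le\frac1{\Pr[X>0]}\le\frac{\Ex X^2}{(\Ex X)^2}\le\frac{\eps^{-21-2t}}{k_0}+\omega^t.
\]
Take the least $t$ with $(\omega(1-R))^{-t}\ge2a$, so that $t=O(\ln(2a))$. The left side is then at least $2\omega^t$, which forces $k_0\le\eps^{-21-2t}$. Hence $\eps\le(k/r)^{-1/(21+2t)}$, as required.
\end{proof}

\section{The largest value of the generalized spectral bound}\label{main sect}

The following lemma connects the spectral bound with Section \ref{sub sect}.

\begin{lem}\label{filter}
Suppose that the right side of \eqref{spec} exceeds $\ell$, and put $a_i=\dim(E_{i-1}/E_i)$. Then $E_s=0$, and there are $\Fq$-subspaces $U_i\subset\K$ of dimension $a_i$ such that
\[
\frac{\dim C}{m\ell}\le\sum_{i:\,a_i>0}\frac{a_i}{\ell}\,\rho(P_i,U_i).
\]
\end{lem}

\begin{proof}
Since $d(E_s)>\ell$, we have $E_s=0$. Let $C^{(i)}$ consist of the codewords whose rows all lie in $E_i$. Then $C^{(0)}=C$ and $C^{(s)}=0$. Let $\mathbf w_i\in\K^\ell$ be a linear combination of a basis of $\mathcal V_{P_i}$, with coefficients that are linearly independent over $\F$. On $\Fq^\ell$, the map $\bu\mapsto\mathbf w_i\cdot\bu$ has kernel $\mathbb C_{P_i}$. So it identifies $E_{i-1}/E_i$ with a subspace $U_i\subset\K$. Applying it to each row maps $C^{(i-1)}$ into $S(P_i,U_i)$ with kernel $C^{(i)}$. Add the dimensions.
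\end{proof}

\begin{thm}\label{main}
For $0<R<1$, there are $c,K>0$, depending only on $q$ and $R$, such that for all $m$, $\ell$ and $s\ge2$,
\[
c\min\Big\{1,\frac\ell k\Big\}\le\frac{\Delta^{HT}_s(m,\ell,R)}{m\ell}\le\frac{\Delta_s(m,\ell,R)}{m\ell}\le K\min\Big\{\frac\ell L,\ k^{-c/\ln(2\ell)}\Big\}.
\]
The upper bound also holds for $s=1$.
\end{thm}

\begin{proof}
Let $d$ be the right side of \eqref{spec} for a code of rate at least $R$. If $d\le\ell$, the upper bound holds for $c\le\ln2$ and $K\ge1$, because $L\le k\le m$. Otherwise, Lemma \ref{filter} gives an $i$ with $1\le a_i\le\ell$ and $\rho(P_i,U_i)\ge R$. Since $d\le d_{P_i}d(E_{i-1})\le\ell d_{P_i}$, the upper bound follows from Proposition \ref{level}.

The lower bound comes from ordinary concatenation. By the Gilbert-Varshamov bound, there is $c_1=c_1(q,R)>0$ such that, for every $\ell$, some linear code $E\subseteq\Fq^\ell$ has dimension $a\ge\sqrt R\,\ell$ and $d(E)\ge c_1\ell$. Put $n=\lceil a/k\rceil$, and choose $\mathbf w_1,\dots,\mathbf w_n\in\F^\ell$ such that $\bu\mapsto(\mathbf w_i\cdot\bu)_i$ is injective on $E$. Let $P$ be a consecutive or empty set of size
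\[
h=\big\lfloor(1-\sqrt R)\,am/(a+k)\big\rfloor.
\]
Let $C$ consist of the arrays with rows in $E$ and $\mathbf w_i\cdot\bc(\beta)=0$ for all $i$ and all $\beta\in P$. This is a $\lambda$-QT code of dimension at least $am-nkh\ge Rm\ell$. Use the terms $(\Omega,\infty)$ and $(P,h+1)$, omitting the first if $E=\Fq^\ell$ and the second if $h=0$. For the terms present, $\mathbb C_\Omega\subseteq E$ and $\mathbb C_P\cap E=0$. So the right side of \eqref{spec} is at least $(h+1)d(E)\ge cm\ell\min\{1,\ell/k\}$.
\end{proof}

\begin{cor}\label{good}
Suppose that \eqref{spec}, with any number of classical bounds, certifies relative distance at least $\delta>0$ for a $\lambda$-QT code of rate at least $R$. Then
\[
\ell\ge c\max\{\log_q m,\ k^{c}\},\qquad c=c(q,R,\delta)>0.
\]
Conversely, whenever $\ell\ge k$, two terms certify relative distance at least $c(q,R)>0$ for some $\lambda$-QT code of rate at least $R$.
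\end{cor}

\begin{rem}
For primitive $m$, the threshold for the index thus has order exactly $\log m$. Most prime co-indices behave differently. A prime $m$ with $k\le y$ divides $\prod_{j\le y}(q^j-1)$, so there are $O(y^2)$ such primes. Hence $k\ge m^{1/3}$ for almost all primes $m$. For these, the index must be at least a constant times a positive power of $m$. For fixed $\ell$, they also satisfy $\Delta_s=O(m^{1-c})$ with $c=c(q,R,\ell)>0$.
\end{rem}

We turn to fixed index. For $\kappa\ge0$, define
\begin{equation}\label{Phi}
\Phi_s(\kappa)=\max\ \sum_{i=1}^n\frac{a_i}{\ell}\exp\Big(-\frac{\kappa\,(1-q^{-a_i})}{a_i\,d(E_{i-1})}\Big).
\end{equation}
The maximum is over the finitely many chains of linear codes $\Fq^\ell=E_0\supsetneq\dots\supsetneq E_n=0$ with $n\le s$, and $a_i=\dim(E_{i-1}/E_i)$. The function $\Phi_s$ is continuous and decreases strictly from $1$ to $0$. Let $\kappa_s(\ell,R)$ be the solution of $\Phi_s(\kappa)=R$.

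\begin{thm}\label{exact}
For fixed $\ell,s\ge1$ and $0<R<1$,
\[
\limsup_{m\to\infty}\ \Delta^{HT}_s(m,\ell,R)\,\frac{\log_qm}{m}=\kappa_s(\ell,R).
\]
This value is the limit along the primitive $m$ with $\ell!\mid k$.
\end{thm}

\begin{proof}
Let $\kappa>0$, and suppose that $\Delta^{HT}_s\ge\kappa m/L$ for infinitely many $m$. Apply Lemma \ref{filter} and consider a step with $a_i>0$. If $P_i=\Omega$, then $\rho(P_i,U_i)=0$. Otherwise, by Lemma \ref{comb}.i, $P_i$ contains a comb of height $(1-o(1))\kappa m/(L\,d(E_{i-1}))$. By Theorem \ref{subspace}.i, $\rho(P_i,U_i)$ exceeds the corresponding exponential in \eqref{Phi} by at most $o(1)$. Hence $R\le\Phi_s(\kappa)$, that is, $\kappa\le\kappa_s$.

For the converse we use generalized concatenation \cite{BZ} with BCH outer codes. Fix $0<\kappa<\kappa_s$ and a chain attaining $\Phi_s(\kappa)>R$. Let $m$ be large and primitive with $\ell!\mid k$. Write $E_{i-1}=E_i\oplus G_i$. Choose $\mathbf w_i\in\F^\ell$ so that $\bu\mapsto\mathbf w_i\cdot\bu$ maps $G_i$ bijectively onto $\F_{q^{a_i}}$ and vanishes on the other $G_j$. Let $P_i$ be the set given by Theorem \ref{subspace}.ii for $a_i$ and
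\[
h_i=\big\lceil\kappa m/(L\,d(E_{i-1}))\big\rceil.
\]
Define $C$ by the equations $\mathbf w_i\cdot\bc(\beta)=0$ for all $i$ and all $\beta\in P_i$. Then $C\cong\bigoplus_iS(P_i,\F_{q^{a_i}})$ has rate $\Phi_s(\kappa)+o(1)>R$. The $h_i$ are nonincreasing, and $\mathbb C_{P_1}\cap\dots\cap\mathbb C_{P_i}\subseteq E_i$. So the BCH terms $(P_i,h_i+1)$ give at least $\kappa m/L$ in \eqref{spec}.
\end{proof}

Clearly $\kappa_s=\kappa_\ell$ for $s\ge\ell$. However, no fixed number of terms is enough for all indices.

\begin{thm}\label{strict}
Fix $s\ge1$ and $0<R<1$. Then $\kappa_{s+1}(\ell,R)>\kappa_s(\ell,R)$ for all sufficiently large $\ell$.
\end{thm}

\begin{proof}
By \eqref{Phi}, $\kappa_1=\ell\ln(1/R)/(1-q^{-\ell})$. For $s\ge2$, Theorems \ref{main} and \ref{exact} give $\kappa_s\ge c\ell^2$. This settles $s=1$.

Let $s\ge2$ and $\kappa=\kappa_s$. Take a chain attaining $\Phi_s(\kappa)=R$, and write $d_i=d(E_i)$. From $R\le\exp(-\kappa/(2\ell d_{n-1}))$ we get $d_{n-1}\ge c'\ell$, where $c'=c'(q,R)>0$. Since $d_0=1$, some $1\le j<n$ satisfies $d_j/d_{j-1}\ge(c'\ell)^{1/s}$. Put
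\[
b=\ell-\dim E_j\ge d_j-1,\qquad d'=\Big\lfloor\frac{d_j-1}{2\log_q(q\ell)}\Big\rfloor,\qquad y=\frac{\kappa}{2b\,d_{j-1}}\ge\frac{c\,d_j}{2d_{j-1}}.
\]
As $\ell\to\infty$, we have $y\to\infty$ and $d_{j-1}/d'\to0$.

A Hamming ball of radius $d'-1$ has at most $(q\ell)^{d'-1}<q^{b/2}$ elements. So any linear code of codimension at least $b/2$ and distance at least $d'$ can be enlarged by one dimension while keeping distance at least $d'$. Starting from $E_j$, we obtain $E'\supset E_j$ with $\dim(E'/E_j)=\lceil b/2\rceil$ and $d(E')\ge d'$.

The chain $E_0\supsetneq E'\supsetneq E_j\supsetneq\dots\supsetneq E_n$ has at most $s+1$ steps. The first $j$ steps of the old chain contribute at most $\frac b\ell e^{-y}$ to \eqref{Phi}. The new step $E'\supsetneq E_j$ alone contributes at least $\frac b{2\ell}\exp(-4y\,d_{j-1}/d')$, which is larger for large $\ell$. The later steps are unchanged. Hence $\Phi_{s+1}(\kappa)>R$.
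\end{proof}

\section{Examples and comparisons}\label{ex sect}

\begin{ex}
For $\ell=1$ we have $\kappa_s=\frac q{q-1}\ln(1/R)$. When $q=2$, this is Berlekamp's constant \cite{Be}. By Theorem \ref{exact}, no choice of length or consecutive set gives a larger constant, and neither does the HT bound.
\end{ex}

\begin{ex}
Let $\ell=2$. The best chain with two steps passes through the repetition code. For $q=2$ and $R=1/2$, we get
\[
\kappa_1=\tfrac83\ln2\approx1.848,\qquad\kappa_2=4\ln\tfrac{1+\sqrt5}2\approx1.925.
\]
For $q=3$, the field used in the simulations of \cite{Oz}, put $z=e^{-\kappa/9}$. Then $\Phi_1=z^4$ and $\Phi_2=\max\{z^4,(z^6+z^3)/2\}$. So a second term raises the leading constant exactly when $R<(7-3\sqrt5)/2\approx0.146$.
\end{ex}

Three bounds are compared in \cite{Oz}: the one-term spectral bound, the Jensen bound \cite{J} and the generalized spectral bound. Suppose that all constacyclic distances in them are estimated by classical bounds, that the rate is at least $R$, and that $m\to\infty$.

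The one-term bound is at most $\max\{m,\ell\}$ and at most $Km\ell^2/L$. So it is $o(m\ell)$, however $\ell$ varies. The Jensen bound is at most $\ell$ times the estimate used for the constacyclic code $D$ generated by all columns of all codewords. Since $C\subseteq D^\ell$, the code $D$ has rate at least $R$. Proposition \ref{level} with $U=\Fq$ then shows that the Jensen estimate is $O(m\ell/\log m)$. Of the three, only the generalized spectral bound can certify a good family of growing co-index in this setting.

\begin{rem}\label{limits}
The framework of \cite{Oz} also admits the exact values $d_P=d(D_P)$, either directly or inside the general Roos bound. For $\ell=1$, these return the true minimum distance. An $o(m)$ ceiling for such terms would therefore rule out asymptotically good cyclic codes, and we make no claim about them. Two other questions remain open. We have not determined whether Roos terms can increase the constant in Theorem \ref{exact}. When $k$ is much larger than $\log m$, Corollary \ref{good} places the threshold for the index only between $k^c$ and $k$.
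\end{rem}

\end{document}
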